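# The Price of Repairing a Rule in Several Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RuleCleaner repairs a labeling function or a denial constraint by treating it as a decision tree and replacing leaves with new predicates until the tree agrees with the user's labels. The user may then label more data and repair again, but refinement never removes a predicate. We ask how much more this costs than one repair made with all labels in hand. Suppose that there are $n$ Boolean predicates whose values can occur in any combination, that the rule must fit all labels after every round, and that some rule of size $s$ and depth $d$ fits the final labels. We give an online algorithm, not an efficient one, that adds $n^{O(sd)}$ predicates. For $\log(s+1)\le d\le s$ and $n\ge s^{36}$, we prove that every online algorithm, even a randomized one with unlimited time, has worst-case expected cost $n^{\Omega(sd/\log^3 s)}$. In this range the price for targets of size $s$ is therefore $n^{s^{2-o(1)}}$, although there are only $n^{O(s)}$ such targets. When the target is a denial constraint with $k\le n^{1/3}$ predicates, the price is $n^{\Theta(k)}$.

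## 1 INTRODUCTION

Weak supervision and data cleaning rely on rules that people can read, such as labeling functions (LFs) and denial constraints (DCs). RuleCleaner [1, 2] represents these rules as trees and repairs them by *refinement*, which replaces a leaf with a predicate and two new leaves. The cost of a repair in [1] is the number of predicates added. The user is invited to run the system again after supplying more labels, yet its analysis concerns a single run. If the user accepts each repair, later runs inherit the choices of earlier ones.

**Example 1.1.** *A user regards a message as spam exactly when it contains* prize. *She first labels* {free, click, prize} *as spam and the empty message as ham. A cheapest repair tests* free. *She then labels* {free} *and* {click, prize}. *Both leaves now contain both labels, and a cheapest repair tests* click *in each. When she labels the four remaining combinations, all four leaves must test* prize. *Each repair was optimal, but the rule has seven predicates where one suffices. With $n$ words the same pattern gives $2^n-1$.*

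The example exploits poor tie-breaking. We ask how large the rule must become under the *best* repair strategy. The only bound that follows from [1] is the number of labels, which does not depend on how simple the intended rule is.

### Our Contributions

All results concern exact repair by refinement over a fixed set of $n$ predicates. The lower bounds assume that every combination of predicate values can occur.

- *Online rule repair*: We formalize repair in several rounds and determine its worst-case cost, for $n\ge s^{36}$, up to a polylogarithmic factor in the exponent (Thm. 2.2).
- *A repair algorithm*: An algorithm based on relative entropy adds $n^{O(sd)}$ predicates without knowing $s$ or $d$, however many labels and rounds there are (Sec. 3).
- *A nearly matching lower bound*: A layered construction forces $n^{\Omega(sd/\log^3 s)}$ predicates (Sec. 4). Thus balanced targets cost $n^{s^{1+o(1)}}$ and deep targets can cost $n^{s^{2-o(1)}}$.
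- *Denial constraints*: For conjunctions of $k\le n^{1/3}$ predicates the cost is $n^{\Theta(k)}$ (Cor. 4.3).
- *One predicate per label*: Every deterministic algorithm can be forced to add $m-1$ predicates for $m$ labels, with $n$ polylogarithmic in $m$ and a target of size $O(\sqrt{\log m}\,\log\log m)$ (Cor. 4.7).

## 2 THE ONLINE REPAIR FRAMEWORK

### 2.1 Rules and Feedback

Fix $n\ge2$ Boolean predicates. We identify a data point, or a tuple pair in the case of a DC, with its vector of predicate values in $\{0,1\}^n$. All vectors can occur when the predicates test for $n$ keywords, or are the comparisons $t_1.A_i=t_2.A_i$ on $n$ attributes. Labels are $0$ and $1$, and $\log$ is to base 2.

A *rule* is a binary decision tree over these predicates. Its *size* is its number of internal nodes. *Feedback* is a partial function $C$ from points to labels.

A *cube* $\sigma$ fixes the values of $|\sigma|$ predicates, and we identify it with the set of points having those values. The cube that fixes nothing is $\top$. A cube is *pure* for $C$ if it does not contain two points that $C$ labels differently. Every reachable leaf of a rule defines a cube. The leaves can be labeled to agree with $C$ exactly when all these cubes are pure.

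### 2.2 The Online Rule Repair Problem

**Definition 2.1 (Online rule repair).** *A* session *is a chain $C_0\subseteq\dots\subseteq C_T$ of feedback. Any rule that agrees with $C_T$ is a* target. *An online algorithm starts from a single leaf. In round $t$ it sees $C_t$ and must refine and relabel leaves until its rule agrees with $C_t$. Its* cost *is the total number of refinements.*

Relabeling is free and running time is unrestricted, which only strengthens the lower bounds. To start from a larger rule, one can run an algorithm separately at each of its leaves.

Let $\mathrm{cost}_{\rm det}(n,s,d)$ be the best worst-case cost of a deterministic algorithm over sessions that have a target of size at most $s$ and depth at most $d$. Define $\mathrm{cost}_{\rm rand}(n,s,d)$ likewise, using the expected cost of a randomized algorithm on a session fixed in advance. A single repair made after the last round costs at most $s$.

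**Theorem 2.2.** *There are absolute constants $c,c'>0$ such that, for all $s\ge2$, $\log(s+1)\le d\le s$ and $n\ge s^{36}$,*
$$n^{\,c\,sd/(\log s\,\log^2 d)}\;\le\;\mathrm{cost}_{\rm rand}(n,s,d)\;\le\;\mathrm{cost}_{\rm det}(n,s,d)\;\le\;n^{\,c'sd}.$$
*The upper bound holds for every $n\ge2$.*

App. D derives the theorem from the results of the next two sections.

## 3 ONLINE REPAIR ALGORITHM

The algorithm repairs a leaf by *grafting* a whole rule in its place. A leaf of that graft may later need a graft of its own, so the grafts form a branching process. We choose their distribution so that this process grows slowly.

**Definition 3.1 (Certified rule).** *A* certified rule *is a rule that repeats no predicate on a path, together with one cube per leaf, called its* certificate. *Each certificate contains the cube of its leaf, and the certificates are pairwise distinct. The* weight *is the sum of $|\pi|$ over all certificates $\pi$. The certified rule is* valid *for $C$ if all its certificates are pure for $C$.*

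Taking each leaf's own cube as its certificate turns a target into a valid certified rule of weight at most $(s+1)d$. A conjunction of $k$ literals needs weight only $2k$, because one failed literal certifies each of its $k$ negative leaves. The same holds for a disjunction of $k$ keywords.

Represent a certified rule by the indicator vector of its set of certificates, with one coordinate for each cube. Let $Q_t$ be the convex hull of the vectors of rules valid for $C_t$. These polytopes shrink as $t$ grows. They are nonempty because of the complete tree. Put
$$u(\pi)=n^{-|\pi|},\qquad \mathrm{KL}(p\,\|\,u)=\sum_\pi\Big(p(\pi)\ln\frac{p(\pi)}{u(\pi)}-p(\pi)+u(\pi)\Big).$$

**Algorithm 1:** EntropicGraft

```
r ← a single leaf with no certificate
for t = 0, 1, ..., T do
    p_t ← the minimizer of KL(p ‖ u) over Q_t
    μ_t ← a distribution on certified rules valid for C_t, with mean p_t
    foreach leaf of r whose certificate is missing or impure do
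        replace the leaf by a fresh sample from μ_t
        /* the new leaves keep the certificates of the sample */
    relabel the leaves of r to agree with C_t
```

After each round every leaf lies inside a pure certificate, so the relabeling succeeds. Let $\Psi_t=\mathrm{KL}(p_t\|u)$. The next lemma shows that certificates can fail only as fast as this quantity grows.

**Lemma 3.2.** *For $t\le t'$, the cubes that are impure for $C_{t'}$ have total $p_t$-mass at most $\Psi_{t'}-\Psi_t$.*

**Theorem 3.3.** *Suppose some certified rule of weight $\Gamma\ge1$ is valid for $C_T$. Then Algorithm 1 has expected cost $O(\Gamma\log n)\cdot n^{\Gamma}$. A deterministic variant has cost $n^{O(\Gamma)}$. Neither needs to know $\Gamma$.*

*Proof Sketch.* By Lem. 3.2, a graft made in round $t$ leads to at most $e^{\Psi_T-\Psi_t}$ grafts in expectation, and $\Psi_T\le\Gamma\ln n+7$. The deterministic variant distributes the leaves among the rules in proportion to $\mu_t$. Full proofs of the lemma and the theorem are in App. A. □

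## 4 LOWER BOUNDS

### 4.1 From One Copy to Many

For a nonempty set $F$ of Boolean functions, let $\mathrm{agr}(F)$ be the feedback that labels every point on which all members of $F$ agree, using their common value.

Our adversary uses disjoint sets of predicates, called *copies*. In round $t$, copy $j$ has a set $F_j^t$ of *candidates*, which are functions of its own predicates. The copy is *alive* if this set is nonempty. The sets shrink at random, independently of the algorithm, and some copy always stays alive. The feedback is $C_t=\mathrm{agr}(\bigcup_jF_j^t)$. This is a session, and a rule for any surviving candidate is a target.

Give each cube $\sigma$ of a copy a value $\mathrm{val}(\sigma)>0$. For $F\ne\emptyset$ define
$$\varphi(\sigma,F)=\min\Big\{1,\ \min_\tau\sum_{\sigma'\text{ a leaf of }\tau}\mathrm{val}(\sigma')\Big\}.$$
Here $\tau$ ranges over the trees that split $\sigma$ into cubes pure for $\mathrm{agr}(F)$, always testing a predicate of the copy that is not yet fixed. Set $\varphi(\sigma,\emptyset)=1$.

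**Lemma 4.1 (Amplification).** *Suppose $\varphi(\top,F_j^0)=1$ for all $j$. Let $g_1,\dots,g_T>0$. Suppose that for every $t\ge1$, every history before round $t$, every copy $j$ then alive, and every $\sigma$ pure for $\mathrm{agr}(F_j^{t-1})$,*
$$\mathbb E\big[\varphi(\sigma,F_j^t)\mid\text{history}\big]\ge g_t\,\mathrm{val}(\sigma).$$
*Then every randomized algorithm ends with at least $g_1\cdots g_T/\max_\sigma\mathrm{val}(\sigma)$ leaves in expectation on one of the adversary's sessions.*

Giving each copy one candidate and discarding the copies in random order yields a bound for every shape of target. Both proofs are in App. B.

**Proposition 4.2.** *Let $f$ be a function of $k\le n$ predicates whose smallest rule has size $s\ge1$. Every randomized algorithm has expected cost at least $\binom{\lfloor n/k\rfloor+s}{s}-1$ on some session whose target computes $f$ on some $k$ of the predicates.*

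For a conjunction we have $s=k$, so the binomial coefficient is at least $(n/k^2)^k$. Thm. 3.3 with $\Gamma=2k$ gives the other side of the following statement.

**Corollary 4.3 (Denial constraints).** *For $1\le k\le n^{1/3}$, the optimal worst-case cost over sessions whose target is a conjunction of $k$ literals is $n^{\Theta(k)}$, with or without randomization.*

### 4.2 Layered Rules

To obtain an exponent larger than $s$, the adversary must make a leaf pay repeatedly within one copy. The obstacle is that the tests already on its path may make the next repair much cheaper. We use layers to limit this progress.

Fix integers $L,b\ge1$ with $2^{L+b}\ge32$, and put
$$w=2^L,\qquad W=w2^b,\qquad D=Ww,\qquad Z=LD,\qquad K=16Z.$$
Assume $n\ge K^{12}$. Put $q=\lfloor n^{1/3}\rfloor\ge K^4$ and $B=\lfloor (w/8)\log_Kq\rfloor\ge1$.

A *gadget* consists of one *guard* predicate and $b$ *parity* predicates. A copy has a separate gadget for each triple $(i,c,z)\in[L]\times[w]\times[q]$, and we call $i$ its *layer*. A code selects the gadgets that each candidate uses.

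**Lemma 4.4.** *There are maps $h_\alpha:[w]\to[q]$, indexed by the strings $\alpha\in[K]^B$, with the following property. For every $Y\subseteq[w]\times[q]$ with $|Y|\le Z$, fewer than $K/2$ strings $\alpha$ satisfy $(c,h_\alpha(c))\in Y$ for more than $w/2$ values of $c$.*

The candidate $f_\alpha$ uses the gadgets $(i,c,h_\alpha(c))$ and scans them in lexicographic order of $(i,c)$. At the first gadget whose guard is 1, it returns the XOR of that gadget's parity predicates. If there is no such gadget, it returns 0. This is a rule of size $LW$ and depth $Lw+b$.

A cube *touches* a gadget if it fixes one of the gadget's predicates. Let $\ell(\sigma)$ be the first layer in which $\sigma$ sets a guard to 1, or $L+1$ if there is none. Define the *age* and the value of $\sigma$ by
$$a(\sigma)=\min\Big\{L,\ \max\big\{L+1-\ell(\sigma),\ \lfloor|\sigma|/D\rfloor\big\}\Big\},\qquad \mathrm{val}(\sigma)=\frac8W\,2^{-a(\sigma)}.$$
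The age records the two ways of making progress: finding a true guard in an early layer, and testing many predicates.

**Lemma 4.5.** *Let $a(\sigma)<L$, and let $F$ be a nonempty set of candidates. Suppose each member of $F$ uses at least $w/2$ gadgets of layer $\ell(\sigma)-1$ that $\sigma$ does not touch. Then $\varphi(\sigma,F)\ge2^{-a(\sigma)}$.*

*Proof Sketch.* Any repair of $\sigma$ either has at least $D$ leaves, or has $W/4$ leaves that are older than $\sigma$ by at most one. App. C has the full proofs of both lemmas. □

### 4.3 The Adversary

Put $R=W/32$, $M=2Rw$ and $T=RB$. Arrange $Rq$ copies in $R$ rows and $q$ columns. Each row holds a string over $[K]$, initially empty. The candidates of a copy are the $f_\alpha$ for which $\alpha$ extends the string of its row. A copy has no candidates once its row or column is discarded.

In each round $t=1,\dots,T$ the adversary takes two independent steps.

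**(1) Thin a row.** It chooses one of the $R$ rows uniformly. If that row's string is shorter than $B$, it appends a uniformly random symbol. Otherwise it discards the row.

**(2) Discard columns.** If $m$ columns remain, it discards a uniformly random set of $\lceil m/M\rceil$ of them.

**Proposition 4.6.** *With these parameters, every randomized algorithm ends with at least $2^T$ leaves in expectation on some session with a target of size $LW$ and depth $Lw+b$. Moreover, $T\ge (Ww/512)\log_Kq$.*

*Proof Sketch.* Apply Lem. 4.1 with $g_t=2$. Step (1) supplies this factor for cubes of age below $L$. Cubes of age $L$ have such a small value that the rarer step (2) supplies it. The full proof is in App. C. □

### 4.4 Consequences

An algorithm that makes only refinements separating labeled points, as GreedyPathRepair [1] does, adds at most $m-1$ predicates for $m$ labels. No deterministic algorithm improves on this until $m$ is very large (proof in App. D).

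**Corollary 4.7.** *Let $n,s,d,c$ be as in Thm. 2.2, and let $m\le n^{c\,sd/(\log s\log^2d)}$. Every deterministic algorithm has cost at least $m-1$ on some session with at most $m$ labels and a target of size at most $s$ and depth at most $d$.*

With $d=s$ and $n=s^{36}$, a target of size $O(\sqrt{\log m}\,\log\log m)$ suffices.

These costs come from the permanence of refinements. Suppose instead that $s$ is known and a rule may be discarded and written anew. Order the $n^{O(s)}$ rules of size at most $s$ at random, and always use the first one that fits. On a fixed session, the $j$-th longest surviving rule is used with probability at most $1/j$. This standard argument [9, 11] writes only $O(s^2\log n)$ predicates in expectation.

## 5 RELATED WORK

**Rule repair.** The tree model, refinement and its cost come from [1]. That paper proves NP-hardness of a single repair and bounds its cost by the number of labels. Li et al. [2] develop the approach for LFs, with refinement as the only repair operation. Both study a fixed set of labels.

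**Incremental decision trees.** ID5R [3], ITI [4] and fully dynamic decision trees [5] restructure or rebuild parts of the tree as data arrive. Hoeffding trees [6] keep their splits, but assume independent samples and need not fit every label. Offline, Ehrenfeucht and Haussler [7] find a consistent tree in time $n^{O(\log s)}$ times a polynomial in the number of labels. We know of no earlier worst-case analysis of the problem in Def. 2.1.

**Online covering.** The closest lower bound is that of Doron-Arad and Naor [10] for online set cover [8, 9]. They randomly thin a family of candidate covers with large unions, and force the algorithm to contain a surviving candidate. Step (1) of our adversary uses the same idea, and Lem. 4.4 is a variant of their union-expanding families. In set cover the costs of successive rounds add. Lem. 4.1 and the layered construction are what make them multiply here.

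**Entropic projection.** Lem. 3.2 applies the Pythagorean inequality for relative entropy [12]. Entropic projection onto a polytope of indicator vectors is familiar from online learning [13], and related projections are used to bound recourse [14]. We apply it to certificates in order to control a branching process.

## 6 CONCLUSIONS AND FUTURE WORK

For $n\ge s^{36}$, the worst-case price of repairing a rule in several rounds is $n$ raised to roughly the product of the target's size and depth. For denial constraints with at most $n^{1/3}$ predicates, the exponent is linear in the size. The bounds give a reason to rebuild a repeatedly repaired rule from time to time, even when each repair is optimal.

A factor $O(\log s\log^2d)$ remains between the exponents in Thm. 2.2, and we have not optimized the condition $n\ge s^{36}$. Our bounds concern adversarial sessions and ignore running time. Efficient algorithms, and sessions whose labels arrive in random order, are natural next questions.

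## A ONLINE REPAIR ALGORITHM - PROOFS

### A.1 Proof of Lem. 3.2

Write $p=p_t$ and $p'=p_{t'}$. Since $p'\in Q_t$, the derivative of $\mathrm{KL}(\cdot\|u)$ at $p$ in the direction $p'-p$ is nonnegative. In particular $p'$ vanishes wherever $p$ does, since otherwise that derivative would be $-\infty$. Summing over the support of $p$, we get
$$\mathrm{KL}(p'\|u)-\mathrm{KL}(p\|u)-\mathrm{KL}(p'\|p)=\sum_\pi\big(p'(\pi)-p(\pi)\big)\ln\frac{p(\pi)}{u(\pi)}\ge0.$$
Thus $\Psi_{t'}-\Psi_t\ge\mathrm{KL}(p'\|p)$. Every term of $\mathrm{KL}(p'\|p)$ is nonnegative. A cube $\pi$ that is impure for $C_{t'}$ has $p'(\pi)=0$, so its term equals $p(\pi)$. □

### A.2 Proof of Thm. 3.3

**Two estimates.** We have $\sum_\pi u(\pi)=(1+2/n)^n\le e^2$. Evaluating $\mathrm{KL}(\cdot\|u)$ at the vector of the given rule yields
$$0\le\Psi_t\le\Gamma\ln n-1+e^2\le\Gamma\ln n+7.$$
The inequality $x\ln(x/y)-x+y\ge x-(e-1)y$ then gives $\sum_\pi p_t(\pi)\le\Gamma\ln n+20$. This sum is the expected number of leaves of a graft in round $t$.

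**A recurrence.** For $t<t'$, let $m(t,t')$ be the $p_t$-mass of the cubes that first become impure in round $t'$. We claim that for nonnegative numbers $X_t,E_t$,
$$X_{t'}\le E_{t'}+\sum_{t<t'}X_t\,m(t,t')\ \text{ for all }t'\quad\Longrightarrow\quad\sum_tX_t\le e^{\Psi_T}\sum_tE_t.\tag{1}$$
Put $G_t=e^{\Psi_T-\Psi_t}$. Fix $t$ and let $S(t')=\sum_{t<t''\le t'}m(t,t'')$. Lem. 3.2 says that $S(t')\le\Psi_{t'}-\Psi_t$. Hence
$$\sum_{t'>t}m(t,t')G_{t'}\le G_t\sum_{t'>t}m(t,t')e^{-S(t')}\le G_t\int_0^{S(T)}e^{-z}\,dz\le G_t-1.$$
Multiplying the hypothesis of (1) by $G_{t'}$ and summing gives
$$\sum_t X_tG_t\le\sum_t E_tG_t+\sum_t X_t(G_t-1).$$
Since $G_t\le e^{\Psi_T}$, this proves (1).

**The randomized algorithm.** Let $X_t$ be the expected number of grafts in round $t$. A leaf created by a graft is replaced exactly when its certificate first becomes impure. The session is fixed and the samples are fresh, so (1) applies with $E_0=1$ and all other $E_t=0$. The expected cost is at most $e^7n^\Gamma(\Gamma\ln n+20)$.

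**The deterministic algorithm.** Work in phases $\gamma=1,2,4,\dots$. In phase $\gamma$, define $Q_t$ using only certified rules of weight at most $\gamma$. The phase begins by grafting at every current leaf. When no such rule is valid, move on to the next phase.

Such a rule has at most $\gamma+1$ leaves, because its certificates are distinct. There are $N_\gamma=n^{O(\gamma)}$ such rules. At most $(2n+1)^\gamma$ cubes can serve as certificates, so at most $(2n+1)^\gamma+1$ rounds of the phase contain a graft.

If $X_t$ leaves need a graft in round $t$, assign each rule $r$ to at most $\lceil\mu_t(r)X_t\rceil$ of them. This exceeds the proportional assignment by at most one graft per rule, and each leaf of a graft is replaced at most once. Therefore (1) applies within the phase, with
$$\sum_tE_t\le(\text{number of leaves at the start of the phase})+\big((2n+1)^\gamma+1\big)N_\gamma(\gamma+1).$$
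Throughout the phase $\Psi_t\le\gamma\ln n+7$. So the phase multiplies the number of leaves by at most $n^{O(\gamma)}$. The last phase has $\gamma<2\Gamma$, and the product over all phases is $n^{O(\Gamma)}$. □

## B AMPLIFICATION - PROOFS

### B.1 Proof of Lem. 4.1

For a cube $\rho$ on all $n$ predicates, let $\rho_j$ be its restriction to copy $j$. We use three facts.

(i) *If a test splits $\sigma$ into $\sigma_0$ and $\sigma_1$, then $\varphi(\sigma,F)\le\varphi(\sigma_0,F)+\varphi(\sigma_1,F)$.* This is clear if a term on the right equals 1. Otherwise, join the two optimal trees below that test.

(ii) *Shrinking $F$ does not decrease $\varphi(\sigma,F)$.* A smaller nonempty $F$ labels more points and so admits fewer trees. The empty set gives the maximum value 1.

(iii) *If $\rho$ is pure for $C_t$, then $\rho_j$ is pure for $\mathrm{agr}(F_j^t)$ for some live copy $j$.* Suppose not. Then for each label $y$ and each live $j$, some point of $\rho_j$ receives $y$ from all of $F_j^t$. The copies are disjoint, so these points combine into a point of $\rho$ that $C_t$ labels $y$. As this holds for both labels, $\rho$ is impure.

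For a rule $r$, define
$$\Phi_t(r)=\sum_{\rho\text{ a reachable leaf of }r}\ \prod_j\varphi(\rho_j,F_j^t).$$
Refinement never decreases $\Phi_t$. For a new test within a copy this is (i). A new test outside all copies doubles the leaf's term, and a repeated test leaves it unchanged.

Fix the algorithm's random choices, and let $r_t$ be its rule after round $t$. Then $\Phi_0(r_0)\ge1$. Condition on the history before round $t$, and consider a reachable leaf $\rho$ of $r_{t-1}$. By (iii), $\rho_j$ is pure for some live $j$, so $\varphi(\rho_j,F_j^{t-1})\le\mathrm{val}(\rho_j)$. By hypothesis this factor grows by at least $g_t$ in expectation. By (ii), no other factor decreases on any outcome. Hence
$$\mathbb E\,\Phi_t(r_t)\ge\mathbb E\,\Phi_t(r_{t-1})\ge g_t\,\mathbb E\,\Phi_{t-1}(r_{t-1}).$$
By (iii) again, every term of $\Phi_T(r_T)$ is at most $\max_\sigma\mathrm{val}(\sigma)$. This proves the bound in expectation over the adversary. Averaging over the algorithm's choices and selecting a worst session completes the proof. □

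### B.2 Proof of Prop. 4.2

Take $N=\lfloor n/k\rfloor$ copies, each with $f$ as its only candidate. In each round discard a uniformly random live copy, until one remains. Set $\mathrm{val}\equiv1/(s+1)$. Every rule for $f$ has at least $s+1$ leaves, so $\varphi(\top,\{f\})=1$.

When $m$ copies are alive, the expected new value of $\varphi$ at a pure cube of a live copy is
$$\frac1m+\Big(1-\frac1m\Big)\frac1{s+1}=\frac{m+s}{m}\cdot\frac1{s+1}.$$
Lem. 4.1 gives at least $(s+1)\prod_{m=2}^N\frac{m+s}m=\binom{N+s}s$ leaves in expectation. The cost is the number of leaves minus one. □

## C LAYERED RULES - PROOFS

### C.1 Proof of Lem. 4.4

Choose all values $h_\alpha(c)$ independently and uniformly. It suffices to consider sets with $|Y|=Z$. Call $\alpha$ *heavy* for $Y$ if $(c,h_\alpha(c))\in Y$ for more than $w/2$ values of $c$. Since $q\ge(4Z)^2$, a given string is heavy with probability at most $2^w(Z/q)^{w/2}\le q^{-w/4}$.

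There are $K^B\le q^{w/8}$ strings. So the probability that $K/2$ of them are heavy for $Y$ is at most
$$\big(q^{w/8}q^{-w/4}\big)^{K/2}=q^{-wZ}\le q^{-2Z}.$$
There are at most $(wq)^Z<q^{2Z}$ sets $Y$, so some choice works for all of them. □

### C.2 Proof of Lem. 4.5

Put $i=\ell(\sigma)-1$. Since $a(\sigma)<L$, we have $1\le i\le L$. Let $\tau$ split $\sigma$ into cubes pure for $\mathrm{agr}(F)$.

If $\tau$ has at least $D$ leaves, their total value is at least $D\,(8/W)\,2^{-L}=8$, which suffices. Otherwise $\tau$ has depth less than $D$. Then every leaf $\sigma'$ with $\ell(\sigma')\ge i$ has $a(\sigma')\le a(\sigma)+1$. We will find $W/4$ such leaves. Their total value is at least $(W/4)(8/W)2^{-a(\sigma)-1}=2^{-a(\sigma)}$, as required.

Follow the path of $\tau$ that answers 0 to every test. No node on it sets a guard of layers $1,\dots,i$ to 1. For a node $\nu$ on the path, let $U_\nu$ be the set of layer-$i$ gadgets that its cube does not touch. Call $\nu$ *open* if every member of $F$ uses a gadget in $U_\nu$. Let $\eta_\nu$ set the guards of $U_\nu$ to 1 and all other guards of layers $1,\dots,i$ to 0. This assignment is compatible with $\nu$.

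**Claim.** *If $\nu$ is open, every pure cube compatible with $\eta_\nu$ fixes all $b$ parity predicates of some gadget in $U_\nu$.*

Under $\eta_\nu$, every member of $F$ returns the XOR of some gadget in $U_\nu$. Suppose a cube compatible with $\eta_\nu$ leaves a parity predicate free in each of these gadgets. For either label $y$, we can extend the cube and $\eta_\nu$ so that all these XORs equal $y$. The cube is then impure, which proves the claim.

In particular, an open node is not a leaf. By hypothesis, the nodes of the path are open as long as it has touched fewer than $w/2$ new gadgets of layer $i$. So the path contains at least $w/2$ open nodes $\nu$ whose test belongs to a gadget in $U_\nu$.

Fix such a node $\nu$. Its 1-child is compatible with $\eta_\nu$. In the subtree of that child, remove every branch that contradicts $\eta_\nu$. Tests of parity predicates keep both branches. By the claim, each remaining leaf lies below at least $b-1$ such tests within the subtree, since the test at $\nu$ accounts for at most one of the $b$. Hence at least $2^{b-1}$ leaves remain. Each is compatible with $\eta_\nu$ and so has $\ell\ge i$.

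The subtrees for different nodes $\nu$ are disjoint. Together they give $(w/2)\,2^{b-1}=W/4$ leaves. □

### C.3 Proof of Prop. 4.6

**The construction fits.** It uses $Rq\cdot Lwq\,(b+1)\le K^2q^2\le q^3\le n$ predicates.

**Some copy survives.** In $T=RB$ rounds some row is chosen at most $B$ times, and that row is never discarded. For the columns, note that $M=Ww/16\ge4$. While $m\ge M$ columns remain, a round leaves at least $m(1-2/M)\ge me^{-4/M}$ of them. By induction their number stays at least
$$qe^{-4T/M}=qe^{-2B/w}\ge q^{3/4}\ge M.$$

**The initial condition.** Lem. 4.5 with $\sigma=\top$ gives $\varphi(\top,F_j^0)=1$.

**Growth.** Let copy $j$ be alive before round $t$, and let $\sigma$ be a cube of that copy. We show that $\mathbb E\,\varphi(\sigma,F_j^t)\ge2\,\mathrm{val}(\sigma)$.

First suppose $a(\sigma)=L$. The column of $j$ is discarded with probability at least $1/M$, and then $\varphi=1$. This suffices, because $1/M=16/(Ww)=2\,\mathrm{val}(\sigma)$.

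Now suppose $a(\sigma)<L$. Then $\ell(\sigma)\ge2$ and $|\sigma|<LD=Z$. Let $Y$ be the set of pairs $(c,z)$ for which $\sigma$ touches the gadget $(\ell(\sigma)-1,c,z)$. By Lem. 4.4, fewer than $K/2$ strings are heavy for $Y$.

The row of $j$ is chosen with probability $1/R$. If it is then discarded, $\varphi=1$. Otherwise each heavy string survives the new symbol with probability at most $1/K$, so with probability at least $1/2$ none survives. In that event either the column of $j$ is discarded or Lem. 4.5 applies, and in both cases $\varphi\ge2^{-a(\sigma)}$. Therefore
$$\mathbb E\,\varphi(\sigma,F_j^t)\ge\frac{2^{-a(\sigma)}}{2R}=\frac{16}W\,2^{-a(\sigma)}=2\,\mathrm{val}(\sigma).$$

Since $\mathrm{val}\le1$, Lem. 4.1 gives at least $2^T$ leaves in expectation. Finally, $(w/8)\log_Kq\ge1$ implies $B\ge(w/16)\log_Kq$, which gives the bound on $T$. □

## D PROOFS OF THEOREM 2.2 AND COROLLARY 4.7

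### D.1 Proof of Thm. 2.2

The upper bound is Thm. 3.3 with $\Gamma\le(s+1)d$, where a constant target is first written as a rule with one test. For the lower bound we distinguish two cases.

**Case 1: $s<2^{10}$ or $d<2\log s$.** Here $d=O(\log s)$, so a bound of $n^{\Omega(s)}$ suffices. Apply Prop. 4.2 to the XOR of $k=\lfloor\log(s+1)\rfloor\le d$ predicates. Its smallest rule has depth $k$ and size $s'=2^k-1\in[s/2,s]$. The expected cost is at least
$$\big(n/(ks')\big)^{s'}-1\ge(n/s^2)^{s/2}-1=n^{\Omega(s)}.$$

**Case 2: $s\ge2^{10}$ and $d\ge2\log s$.** Let $L$ be the largest integer with $L2^L\le d/2$. Then $1\le L\le\log d$ and $w=2^L=\Omega(d/\log d)$. Let $b$ be the largest integer with $Lw2^b\le s$. Then $1\le b\le\log s\le d/2$, so the candidates have size at most $s$ and depth at most $d$.

We also have $W>s/(2L)\ge32$ and $K=16LWw\le8s^2\le s^3$. Hence $n\ge K^{12}$, and Prop. 4.6 gives expected cost at least $2^T-1$, with
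$$T=\Omega\Big(\frac s{\log d}\cdot\frac d{\log d}\cdot\frac{\log n}{\log s}\Big).\qquad\square$$

### D.2 Proof of Cor. 4.7

Given a deterministic algorithm $A$, define an algorithm $A'$ as follows. On receiving $C_t$, it repeatedly gives $A$ one labeled point of $C_t$ that the current rule gets wrong, until there is none. No point is given twice, so this terminates. By Thm. 2.2, $A'$ has cost at least $m-1$ on some session with a target of the required size and depth. The points given to $A$ form a session with the same target.

If there are at most $m$ such points, we are done. Otherwise stop after the first $m$. Each of them reaches either a leaf containing no earlier point, or a leaf whose earlier points have the opposite label and must be separated from it. In both cases the number of leaves containing a labeled point increases. The rule therefore has at least $m$ leaves, and so at least $m-1$ predicates. □
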